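# One-Bit DoubleSqueeze Is Instance-Optimal: Error Compensation against a Clairvoyant Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of error-compensated SGD is governed by its accumulated compression error. Existing analyses either assume that this error is bounded or bound it through a worst-case contraction factor. We ask how it compares with the least error that any messages of the same format could have achieved on the same gradients. We answer this for the one-bit compressor of DoubleSqueeze, which rescales the sign vector to the Euclidean norm of its input. Although this compressor is not contractive, we show that: 1) on every gradient stream, in every dimension $d$, its total error on the workers and on the server is within a universal constant factor of the cost of the best clairvoyant one-bit encoder; 2) among the scales $c\,d^{-1/q}\|v\|_q$, this property holds exactly when $q=2$ and $c<\sqrt2$; 3) for the peak error the factor is $\Theta(\sqrt{\log d})$, and every online encoder loses $\Omega(\sqrt{\log d/\log\log d})$. As a consequence, gradient noise of variance $\sigma^2$ causes an error of order $d^{1/4}\sigma$ after both passes. This order is optimal for one-bit encoders, whereas contraction gives $d^{1/2}\sigma$ for a single pass.

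## 1 Introduction

Data-parallel training on $n$ workers solves
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}F(x;\zeta).$$
To save bandwidth, a node can compress what it sends, store the part that was lost, and add that part to its next input. DoubleSqueeze (Tang et al., 2019) does this on the workers and again on the parameter server. Its authors assume that all stored errors have size at most $\epsilon$ and derive the rate
$$\frac{\sigma}{\sqrt{nT}}+\frac{\epsilon^{2/3}}{T^{2/3}}+\frac1T .$$

Their argument never uses how the messages are chosen. It only needs the running sum of the messages to stay close to the running sum of the gradients. This suggests a question:

> *For a given message format and a given stream of gradients, how far is the error of DoubleSqueeze from the smallest possible error?*

We study the one-bit format of their experiments. A message is a sign vector together with one scale, chosen to preserve the magnitude of the input. Reading magnitude as the Euclidean norm, the compressor is
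$$Q[v]=\frac{\|v\|}{\sqrt d}\,\operatorname{sign}(v).\tag{1}$$
The same rule is used in 1-bit Adam (Tang et al., 2021). It satisfies
$$\|v-Q[v]\|^2=2\|v\|^2-\frac{2\|v\|\,\|v\|_1}{\sqrt d}\le 2\|v\|^2.\tag{2}$$
For a coordinate vector and $d\ge5$, the error is larger than the input. So the contraction argument that Tang et al. (2019) give in support of their assumption does not cover (1). On a single step, this compressor can be worse than sending nothing. Over a whole run, it turns out to be optimal up to a constant.

Our contributions are the following.

- **Instance optimality.** On every stream, the total error of (1) is at most a universal constant times the cost of an encoder that knows all future gradients. Compressing again on the server loses only another constant. To our knowledge, this is the first competitive guarantee for one-bit error compensation.
- **The scale is forced.** Among constant multiples of power means, only the root mean square has this property, and only with a multiplier below $\sqrt2$.
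- **Peak error.** For the largest error over time, the ratio is exactly of order $\sqrt{\log d}$. No online encoder improves on it by more than a factor $O(\sqrt{\log\log d})$.
- **A fourth-root law for noise.** We prove linear speedup without assuming bounded errors or bounded gradients. Noise contributes $d^{1/4}\sigma$ to $\epsilon$, and no one-bit encoder can guarantee less.

**Notations and definitions**

- $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_q$ is the $\ell_q$ norm.
- For a stream $z=(z_1,\dots,z_T)$, we write $\|z\|_T=(\sum_t\|z_t\|^2)^{1/2}$ and $\|z\|_{\max}=\max_t\|z_t\|$.
- The maps $\operatorname{sign}$, $|\cdot|$ and $(\cdot)_+$ act coordinatewise, and $\operatorname{sign}(0)=1$.
- $e_1$ is the first coordinate vector, and $\mathbf 1_G$ is the indicator vector of a set $G$.
- $\lesssim$ and $\gtrsim$ hide universal constants unless stated otherwise.

## 2 Related Work

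### 2.1 Compressed Communication Learning

One-bit gradients with error compensation go back to Seide et al. (2014), and Bernstein et al. (2018) analyze uncompensated signs. Karimireddy et al. (2019) use the scale $\|v\|_1/d$, which minimizes the error of a single step. That compressor is *$\alpha$-contractive*, meaning that its squared error is at most $(1-\alpha)\|v\|^2$, with worst-case $\alpha=1/d$. Yi et al. (2023) consider the scale $\|v\|_\infty/2$.

A shared random rotation makes the contraction factor of sign compression independent of $d$ (Vargaftik et al., 2021). Rotation changes the decoder. All our comparisons and optimality claims concern the plain, unrotated format.

### 2.2 Error-Compensated SGD

Following Stich et al. (2018), most analyses describe the compressor only through $\alpha$. For one pass, noise contributes $O(\sigma/\sqrt\alpha)$ to the error (Stich & Karimireddy, 2020). For two passes and gradients with second moment at most $G^2$, Zheng et al. (2019) bound the error by $O(G/\alpha^2)$.

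Later methods avoid assumptions on data heterogeneity or approach the optimal rate over the contractive class, but their rates keep a term of order at least $1/(\alpha T)$ (Richtárik et al., 2021; Huang et al., 2022; Fatkhullin et al., 2023). Berg Thomsen et al. (2026) give tight worst-case analyses of error feedback, and Gruntkowska et al. (2025) allow contraction in other norms. Moayedikia (2026) obtains dimension-free buffer bounds for projection compressors when the stored error is decayed.

The closest question was raised by Sahu et al. (2021) for sparsification. They single out the total error as the quantity to minimize and judge that problem intractable. They then solve a surrogate in which the inputs of the compressor are a fixed sequence, so that errors no longer feed back. We fix the gradients and keep the feedback.

### 2.3 Competitive Online Algorithms

Our problem is related to smoothed online optimization with a quadratic tracking cost and the movement cost $d\|\cdot\|_\infty^2$. Rule (1) equates these two costs, in the spirit of Online Balanced Descent (Chen et al., 2018). Dimension-free ratios are known for squared Euclidean movement (Goel & Wierman, 2019; Goel et al., 2019), but transferring them to $\ell_\infty$ by norm equivalence loses a power of $d$.

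From speed scaling (Bansal et al., 2007, 2009) we borrow the idea of a potential that integrates, over thresholds, the lag behind an offline competitor. Two difficulties are specific to our setting. A one-bit message overshoots on every small coordinate, and its signs need not agree with those of the lag.

## 3 One-Bit Error-Compensated Algorithms

### 3.1 Algorithm Description

*Error compensation* with a compressor $Q$ processes a stream $g$ by
$$v_t=\delta_{t-1}+g_t,\qquad u_t=Q[v_t],\qquad \delta_t=v_t-u_t,\qquad\delta_0=0.\tag{3}$$
DoubleSqueeze runs $n+1$ copies of this recursion.

- **(Worker: Compress)** Worker $i$ applies (3) to $g_t^{(i)}=\nabla F(x_t;\zeta_t^{(i)})$. Its variables are $v_t^{(i)},u_t^{(i)},\delta_t^{(i)}$.
- **(Parameter server: Compress)** The server applies (3) to $\bar u_t=\frac1n\sum_iu_t^{(i)}$. Its variables are $v_t^{(0)},u_t^{(0)},\delta_t^{(0)}$.
- **(Worker: Update)** Every worker sets $x_{t+1}=x_t-\gamma u_t^{(0)}$.

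Let $\bar g_t=\frac1n\sum_{i=1}^ng_t^{(i)}$ and $\Omega_t=\delta_t^{(0)}+\frac1n\sum_{i=1}^n\delta_t^{(i)}$. As Tang et al. (2019) observe,
$$x_{t+1}=x_t-\gamma\bar g_t-\gamma\Omega_{t-1}+\gamma\Omega_t.\tag{4}$$

### 3.2 Compression options

The set of one-bit messages is $\mathcal M=\{sz:\ s\ge0,\ z\in\{\pm1\}^d\}$. For $c>0$ and $1\le q\le\infty$, define
$$Q_{c,q}[v]=c\,d^{-1/q}\|v\|_q\operatorname{sign}(v).$$
Rule (1) is $Q_{1,2}$. The two scales of Section 2.1 give $Q_{1,1}$ and $Q_{1/2,\infty}$.

### 3.3 Mathematical form of the benchmark

An *encoder* maps a stream $g$ to messages $u_1^*,\dots,u_T^*\in\mathcal M$. Its errors are $\delta_t^*=\sum_{k\le t}(g_k-u_k^*)$. It is *online* if $u^*_t$ depends only on $g_1,\dots,g_t$ and internal randomness. Taking infima over all encoders, including those that see the whole stream in advance, we set
$$\mathrm{OPT}(g)=\|g\|_T+\inf\|\delta^*\|_T,\qquad \mathrm{OPT}_{\max}(g)=\|g\|_{\max}+\inf\|\delta^*\|_{\max}.$$
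In each case the first term is the error of an *uncompressed* link with a delay of one step.

As in regret analysis, the benchmark is evaluated on the gradients that actually occurred. It charges each worker for its own error, as the assumption of Tang et al. (2019) does. It charges nothing for the server.

## 4 Error and Convergence Analysis

Our main result holds for arbitrary streams, including ones that depend on earlier messages. All proofs are in the supplement, and we have not optimized the constants.

**Theorem 1.** *Run (3) with $Q_{c,2}$, where $0<c<\sqrt2$, and let $\kappa=c(2-c^2)/4$. For every decomposition*
$$g_t=a_t+b_t-b_{t-1},\qquad b_0=0,\tag{5}$$
*with $A=(d\sum_t\|a_t\|_\infty^2)^{1/2}$, we have*
$$\|v\|_T\le\frac{A}{\kappa}+\Big(1+\frac{5c}{\kappa}\Big)\|b\|_T.$$
*In particular, rule (1) satisfies $\|v\|_T\le4A+21\|b\|_T$.*

One can read $a_t$ as what a competitor sends and $b_t$ as what it holds back. The algorithm competes with every such split without knowing any of them.

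**Corollary 2.** *Every run of DoubleSqueeze with rule (1) satisfies*
$$\|\delta^{(i)}\|_T\le42\,\mathrm{OPT}(g^{(i)})\quad(1\le i\le n),\qquad\|\delta^{(0)}\|_T\le\frac{165}{n}\sum_{i=1}^n\mathrm{OPT}(g^{(i)}).$$

The total error is what a convergence proof needs. The assumption of Tang et al. (2019) is stated uniformly in time, and for that quantity the answer is different.

**Theorem 3.** *For rule (1) and every decomposition (5),*
$$\|v\|_{\max}\lesssim\sqrt d\,\max_t\|a_t\|_\infty+\sqrt{\log(2d)}\,\|b\|_{\max}.$$
*Consequently, every run of DoubleSqueeze with rule (1) satisfies*
$$\max_{0\le i\le n}\|\delta^{(i)}\|_{\max}\lesssim\sqrt{\log(2d)}\,\max_{1\le i\le n}\mathrm{OPT}_{\max}(g^{(i)}).$$

We now turn to optimization.

**Assumption 1.**

1. **Smoothness:** $\nabla f$ is $L$-Lipschitz, and $\Delta=f(x_1)-\inf f$ is finite.
2. **Bounded variance:** Given the past, the noises $\xi_t^{(i)}=g_t^{(i)}-\nabla f_i(x_t)$ are independent across workers, have mean zero, and have second moment at most $\sigma^2$.
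3. **Gradient dissimilarity:** There are $\mu\ge1$ and $\nu\ge0$ such that $\frac dn\sum_i\|\nabla f_i(x)\|_\infty^2\le\mu^2\|\nabla f(x)\|^2+\nu^2$ for all $x$.

If all workers sample from one distribution, the third condition always holds with $\mu=\sqrt d$ and $\nu=0$. The variance assumption of Tang et al. (2019) implies it with $\mu^2=2d$ and $\nu^2=2d\sigma^2$.

**Theorem 4.** *Under Assumption 1, let $\epsilon=250\,d^{1/4}\sigma+40\,\nu$. DoubleSqueeze with rule (1) satisfies*
$$\mathbb E\|\Omega\|_T^2\le1600\mu^2\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2+\epsilon^2T.\tag{6}$$
*If $\gamma\le1/(80\mu L)$, then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{4\Delta}{\gamma T}+\frac{2L\gamma\sigma^2}{n}+2L^2\gamma^2\epsilon^2.$$

**Corollary 5.** *Take $\gamma=(80\mu L+\sigma\sqrt{T/n}+\epsilon^{2/3}T^{1/3})^{-1}$, and regard $L$ and $\Delta$ as constants. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\lesssim\frac{\sigma}{\sqrt{nT}}+\frac{(d^{1/4}\sigma+\nu)^{2/3}}{T^{2/3}}+\frac{\mu}{T}.$$

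We draw three conclusions. For the comparisons, take a common data distribution and use the worst-case value $\alpha=1/d$ in the earlier bounds.

- **(Smaller error)** The role of $\epsilon$ is played by $d^{1/4}\sigma$. Contraction gives $d^{1/2}\sigma$ for one pass (Stich & Karimireddy, 2020) and $d^2G$ for two (Zheng et al., 2019).
- **(Earlier linear speedup)** For constant $\sigma$, the first term dominates once $T\gtrsim n^3d$. Any bound containing $1/(\alpha T)$ needs $T\gtrsim nd^2$, which is larger when $n\ll\sqrt d$.
- **(Automatic averaging)** The proof compares the algorithm with a competitor that averages the noise over $\sqrt d$ steps. DoubleSqueeze matches this competitor without momentum, large batches or extra parameters.

## 5 Lower Bounds

In place of experiments, we give explicit streams that show where the results above are sharp.

**Theorem 6.** *Fix $c>0$ and $1\le q\le\infty$. Error compensation with $Q_{c,q}$ satisfies $\|\delta\|_T\le C\cdot\mathrm{OPT}(g)$ for some $C$ independent of $d$, $T$ and $g$ if and only if $q=2$ and $c<\sqrt2$.*

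Scales with $q<2$ react too slowly to a persistent signal in one coordinate. Scales with $q>2$ react too strongly to an oscillating one.

**Theorem 7.** *The following hold for all sufficiently large $d$.*

1. *For rule (1), some nonzero stream has $\|\delta\|_{\max}\gtrsim\sqrt{\log d}\ \mathrm{OPT}_{\max}(g)$.*
2. *For every randomized online encoder, some nonzero stream has $\mathbb E\|\delta\|_{\max}\gtrsim\sqrt{\log d/\log\log d}\ \mathrm{OPT}_{\max}(g)$.*

Thus knowing the future is worth a constant factor for the total error and an unbounded factor for the peak error.

**Theorem 8.** *Let $d$ be sufficiently large, let $T\ge2\sqrt d$, and let $g_t=\pm\sigma e_1$ with independent fair signs. Every encoder, online or not, has $\mathbb E\|\delta\|_T^2\gtrsim\sqrt d\,\sigma^2T$.*

Theorem 8 shows that the noise contribution $d^{1/4}\sigma$ to the error cannot be reduced in this format. It is not a lower bound on the convergence rate of all one-bit optimization methods.

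## 6 Conclusion

We compared one-bit DoubleSqueeze with the best messages that could have been sent in hindsight. Its norm-preserving compressor is optimal up to a constant on every stream, and the second pass preserves this property. This yields the optimal fourth-root dependence of the noise-induced error on the dimension. For the peak error, we determined the ratio of this compressor. The best ratio over all online encoders remains open within a factor $\sqrt{\log\log d}$.

# Supplementary

## A Proof of Theorem 1

Write $\operatorname{avg}$ for the average of the coordinates of a vector, and take products of vectors coordinatewise. For $\tau\ge0$, define
$$\rho(w)=\frac{\|w\|}{\sqrt d},\qquad D_\tau(w)=\rho\big((|w|-\tau)_+\big),\qquad\Phi(w)=\int_0^\infty D_\tau(w)\,d\tau.$$
The next three lemmas describe how the potential $\Phi$ responds to an input, to a step with correct signs, and to corrupted signs.

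**Lemma 9.** *If $\|p\|_\infty\le\eta$, then $D_\tau(w+p)\le D_{\tau-\eta}(w)$ for $\tau\ge\eta$, and*
$$\Phi(w+p)\le\Phi(w)+\eta\,\rho(w+p).$$

*Proof.* The first claim follows from $|w+p|\le|w|+\eta$. Integrate it over $\tau\ge\eta$, and use $D_\tau(w+p)\le\rho(w+p)$ for $\tau<\eta$. ∎

**Lemma 10.** *Let $r=\rho(w)$, $c>0$ and $w'=w-cr\operatorname{sign}(w)$. Then*
$$\Phi(w')\le\Phi(w)-\frac{c(2-c^2)}4\,r^2.$$

*Proof.* We may assume $r>0$. Put $s=cr$, $m=\operatorname{avg}|w|$ and $N=\rho((s-|w|)_+)$. Since $|w'|=\big||w|-s\big|$,
$$(|w'|-\tau)_+=(|w|-s-\tau)_++(s-\tau-|w|)_+ .$$
The last term vanishes for $\tau\ge s$. For $\tau<s$ it is at most $(1-\tau/s)(s-|w|)_+$. The triangle inequality therefore gives
$$\Phi(w')\le\int_s^\infty D_\tau(w)\,d\tau+\frac{sN}2 .$$
By Cauchy–Schwarz,
$$rD_\tau(w)\ge\operatorname{avg}\big(|w|(|w|-\tau)_+\big)\ge r^2-\tau m.$$
Integrating this over $[0,s]$, we obtain
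$$\Phi(w)-\Phi(w')\ge sr-\frac{s^2m}{2r}-\frac{sN}2=\frac s{4r}\big(4r^2-2sm-2rN\big).$$
Finally, $N^2\le\rho(s-|w|)^2=r^2-2sm+s^2$, so $2sm\le r^2+s^2-N^2$. Hence
$$\Phi(w)-\Phi(w')\ge\frac s{4r}\big(2r^2-s^2+(r-N)^2\big)\ge\frac{c(2-c^2)}4\,r^2.\qquad∎$$

**Lemma 11.** *Let $s\ge0$, $w'=w-s\operatorname{sign}(w)$ and $\tilde w=w-s\operatorname{sign}(w+b)$. Let $B$ be the set of coordinates where these two signs differ, and put $y=w\mathbf 1_B$. Then $\rho(y)\le\rho(b)$, and*
$$D_\tau(\tilde w)\le D_\tau(w')+2\rho(b)\qquad(\tau\ge0),\tag{7}$$
$$D_\tau(\tilde w)^2=D_{\tau+s}(w)^2+D_{\tau-s}(y)^2-D_{\tau+s}(y)^2\qquad(\tau\ge s),\tag{8}$$
$$\Phi(\tilde w)\le\Phi(w')+4s\rho(b).\tag{9}$$

*Proof.* Adding $b_j$ can change the sign of $w_j$ only if $|w_j|\le|b_j|$, so $\rho(y)\le\rho(b)$. On $B$ we have $|\tilde w|=|w|+s$, and off $B$ we have $\tilde w=w'$. Thus $|\tilde w|-|w'|=2\min(|y|,s)\le 2|y|$, which gives (7).

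For $\tau\ge s$, put $H=D_{\tau+s}(w-y)$. Splitting the coordinates into $B$ and its complement gives
$$D_\tau(\tilde w)^2=H^2+D_{\tau-s}(y)^2,\qquad D_\tau(w')^2=D_{\tau+s}(w)^2=H^2+D_{\tau+s}(y)^2.$$
This proves (8). The map $x\mapsto\sqrt{H^2+x^2}$ is 1-Lipschitz, so it also gives
$$D_\tau(\tilde w)-D_\tau(w')\le D_{\tau-s}(y)-D_{\tau+s}(y).$$
The integral of the right side over $\tau\ge s$ equals $\int_0^{2s}D_\tau(y)\,d\tau\le2s\rho(b)$. By (7), the range $\tau<s$ contributes at most another $2s\rho(b)$. ∎

*Proof of Theorem 1.* Set $v_0=0$, and for $t\ge0$ define
$$w_t=v_t-b_t,\qquad r_t=\rho(w_t),\qquad\tilde w_t=w_t-cr_t\operatorname{sign}(v_t).$$
By (3) and (5), for $t\ge1$,
$$w_t=\tilde w_{t-1}+p_t,\qquad p_t=a_t+c\big(r_{t-1}-\rho(v_{t-1})\big)\operatorname{sign}(v_{t-1}).\tag{10}$$
The triangle inequality gives $\|p_t\|_\infty\le\|a_t\|_\infty+c\rho(b_{t-1})$. Apply (9) with $s=cr_t$, then Lemma 10, then Lemma 9:
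$$\Phi(\tilde w_t)\le\Phi(\tilde w_{t-1})-\kappa r_t^2+r_t\big(\|a_t\|_\infty+c\rho(b_{t-1})+4c\rho(b_t)\big).$$
Sum over $t$, using $\Phi(\tilde w_0)=0$ and $\Phi\ge0$. Multiplying by $d$ and applying Cauchy–Schwarz gives
$$\kappa\|w\|_T^2\le\|w\|_T\big(A+5c\|b\|_T\big).$$
The theorem follows from $\|v\|_T\le\|w\|_T+\|b\|_T$. ∎

### A.1 Proof of Corollary 2

Any encoder gives a decomposition (5) with $a=u^*$ and $b=\delta^*$. Since $u_t^*\in\mathcal M$,
$$\sqrt d\,\|u_t^*\|_\infty=\|u_t^*\|\le\|g_t\|+\|\delta_t^*\|+\|\delta_{t-1}^*\|.\tag{11}$$
Hence $A\le\|g\|_T+2\|\delta^*\|_T$, and Theorem 1 gives $\|v^{(i)}\|_T\le29\,\mathrm{OPT}(g^{(i)})$.

The input of the server satisfies
$$\sqrt d\,\|\bar u_t\|_\infty\le\frac1n\sum_{i=1}^n\|v_t^{(i)}\|.\tag{12}$$
So Theorem 1 with $a=\bar u$ and $b=0$ gives
$$\|v^{(0)}\|_T\le\frac4n\sum_{i=1}^n\|v^{(i)}\|_T.\tag{13}$$
By (2), $\|\delta_t^{(i)}\|\le\sqrt2\|v_t^{(i)}\|$ for all $i\ge0$. It remains to note that $29\sqrt2<42$ and $116\sqrt2<165$. ∎

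## B Proof of Theorem 3

We use (10) with $c=1$. Put
$$\beta=\max_t\rho(b_t),\qquad\eta=\beta+\max_t\|a_t\|_\infty,\qquad R=\max_tr_t,\qquad\Lambda=R+\eta.$$
Then $\|p_t\|_\infty\le\eta$. We may assume $\eta>0$.

**Step 1: the large coordinates.** We claim that for every $1\le k\le T$,
$$D_\Lambda(w_k)^2\le X^2:=25\eta^2+4\beta^2\log(\sqrt d+2).\tag{14}$$
Let $j<k$ be the last index with $r_j\le2\eta$. It exists because $r_0=0$. By (10), $r_{j+1}\le2r_j+\eta\le5\eta$.

Define thresholds backwards by $\tau_k=\Lambda$ and $\tau_t=\tau_{t+1}+r_t-\eta$ for $j<t<k$. For these $t$ we have $\tau_t-\tau_{t+1}\ge r_t/2$ and $\tau_{t+1}-\eta\ge r_t$. Let $y_t$ be the vector of Lemma 11 for the pair $(w_t,b_t)$. Lemma 9 and (8) give
$$D_{\tau_{t+1}}(w_{t+1})^2\le D_{\tau_t}(w_t)^2+J_t,\qquad J_t=D_{\tau_t-2r_t}(y_t)^2-D_{\tau_t}(y_t)^2.$$

To bound $J_t$, we use the scalar inequality
$$(x-\tau')_+^2-(x-\tau)_+^2\le x^2(1-\tau'/\tau)\qquad(x\ge0,\ 0\le\tau'<\tau).$$
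For $x\ge\tau$, the left side equals $(\tau-\tau')(2x-\tau-\tau')$, and $2x-\tau\le x^2/\tau$. For $x<\tau$, the inequality follows from $(x-\tau')_+\le x(1-\tau'/\tau)$. Therefore
$$J_t\le\frac{2r_t\beta^2}{\tau_t}\le4\beta^2\Big(1-\frac{\tau_{t+1}}{\tau_t}\Big)\le4\beta^2\log\frac{\tau_t}{\tau_{t+1}}.$$
Moreover $\|y_t\|_\infty\le\sqrt d\,R$, so $J_t=0$ whenever $\tau_t>(\sqrt d+2)R$. The remaining indices form a final segment, on which the logarithms telescope to at most $\log(\sqrt d+2)$. Together with $D_{\tau_{j+1}}(w_{j+1})\le5\eta$, this proves (14).

**Step 2: all coordinates.** Fix $1\le t<T$, and write $r=r_t$ and $m=\operatorname{avg}|w_t|$. For $x\ge0$ we have $x^2\le\Lambda x+x(x-\Lambda)_+$. Averaging this and using Cauchy–Schwarz with (14) gives $r^2\le\Lambda m+rX$. Since $r\le\Lambda$,
$$\rho\big(w_t-r\operatorname{sign}(w_t)\big)^2=2r^2-2rm\le2r^2\Big(1-\frac r\Lambda\Big)+\frac{2r^2X}\Lambda\le\frac8{27}\Lambda^2+2\Lambda X\le\Big(\frac23\Lambda+\frac32X\Big)^2.$$
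Now (7) at $\tau=0$ and (10) give
$$r_{t+1}\le\tfrac23(R+\eta)+\tfrac32X+2\beta+\eta.$$
The same bound holds for $r_1\le\eta$. Taking the maximum over $t$ yields $R\le5\eta+\frac92X+6\beta$. The first claim follows from $\|v\|_{\max}\le\sqrt d\,(R+\beta)$.

For the second claim, apply the first to each worker using (11). Then apply it to the server with $b=0$ using (12), which adds no further logarithm. Conclude with (2). ∎

## C Proof of Theorem 4

All second moments below are finite, by induction on $t$ using Assumption 1 and $\|Q[v]\|=\|v\|$.

Fix a worker $i$ and let $\lambda=d^{-1/2}$. Set $m_0=0$ and
$$m_t=(1-\lambda)m_{t-1}+\xi_t^{(i)},\qquad a_t=\nabla f_i(x_t)+\lambda m_t,\qquad b_t=(1-\lambda)m_t.$$
Then (5) holds for $g^{(i)}$. Since the noises are martingale differences,
$$\mathbb E\|m_t\|^2\le\frac{\sigma^2}{1-(1-\lambda)^2}\le\sqrt d\,\sigma^2.$$
Let $\Gamma_i^2=d\sum_t\|\nabla f_i(x_t)\|_\infty^2$. Then $A\le\Gamma_i+\|m\|_T$. Theorem 1 holds on every sample path, so $\|v^{(i)}\|_T\le4\Gamma_i+25\|m\|_T$. Hence
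$$\mathbb E\|v^{(i)}\|_T^2\le32\,\mathbb E\Gamma_i^2+1250\sqrt d\,\sigma^2T.$$
By (2) and (13), $\|\Omega\|_T\le\frac{5\sqrt2}n\sum_{i=1}^n\|v^{(i)}\|_T$, and so $\|\Omega\|_T^2\le\frac{50}n\sum_{i=1}^n\|v^{(i)}\|_T^2$. The third part of Assumption 1 now gives (6).

The rest is the auxiliary-sequence argument used by Tang et al. (2019). By (4), $\hat x_t=x_t-\gamma\Omega_{t-1}$ satisfies $\hat x_{t+1}=\hat x_t-\gamma\bar g_t$. Smoothness and the conditions on the noise give
$$\mathbb Ef(\hat x_{t+1})\le\mathbb Ef(\hat x_t)-\gamma\,\mathbb E\langle\nabla f(\hat x_t),\nabla f(x_t)\rangle+\frac{L\gamma^2}2\Big(\mathbb E\|\nabla f(x_t)\|^2+\frac{\sigma^2}n\Big).$$
We also have
$$2\langle\nabla f(\hat x_t),\nabla f(x_t)\rangle\ge\|\nabla f(x_t)\|^2-L^2\gamma^2\|\Omega_{t-1}\|^2.$$
Summing over $t$ and inserting (6), we get
$$\frac\gamma2\big(1-L\gamma-1600\mu^2L^2\gamma^2\big)\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\Delta+\frac{L\gamma^2\sigma^2T}{2n}+\frac{L^2\gamma^3\epsilon^2T}2.$$
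For $\gamma\le1/(80\mu L)$, the factor in parentheses is at least $1/2$. Dividing by $\gamma T/4$ finishes the proof. ∎

### C.1 Proof of Corollary 5

Substitute the value of $1/\gamma$ into the first term of the rate in Theorem 4. In the other two terms, use $\gamma\sigma\le\sqrt{n/T}$ and $\gamma\epsilon^{2/3}\le T^{-1/3}$. ∎

## D Proof of Theorem 6

Sufficiency follows from Theorem 1, (11) and $\|\delta_t\|\le(1+c)\|v_t\|$.

For necessity, note that $\|v\|_T\le\|g\|_T+\|\delta\|_T$ and $\|u\|_T\le\|g\|_T+2\|\delta\|_T$. So it suffices to make $\|v\|_T/\mathrm{OPT}(g)$ or $\|u\|_T/\mathrm{OPT}(g)$ arbitrarily large. Using rule (1) as the encoder, Theorem 1 with $b=0$ and (2) show that
$$\mathrm{OPT}(g)\le7\sqrt{dT}\qquad\text{whenever }\|g_t\|_\infty\le1\text{ for all }t.\tag{15}$$
Below, $s_t$ is the scale of $u_t$ and $h_t$ is the first coordinate of $v_t$. Hidden constants may depend on $c$.

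**Case $c\ge2$.** Take $d=1$ and $g_t=(-1)^t$. Then $|v_{t+1}|=(c-1)|v_t|+1$, so $|v_t|\ge t$. Compare with (15) as $T\to\infty$.

**Case $q=2$ and $c\ge\sqrt2$.** Take $d=2$. Then $s_t\ge\|v_t\|_\infty$, so $|\delta_t|=s_t-|v_t|$. Compression therefore preserves the gap between the magnitudes of the two coordinates. Let $g_t$ be a signed coordinate vector that increases the larger magnitude in $\delta_{t-1}$ by one. The gap in $v_t$ is then $t$, so $\|v_t\|\ge t$. Compare with (15).

**Case $q>2$.** Take $g_t=(-1)^te_1$ and $T\ge2$. Sending only zeros shows that $\mathrm{OPT}(g)\le2\sqrt T$. Since $|h_t|\le d^{1/q}s_t/c$, the first coordinate of (3) gives
$$1\le|h_t|+|h_{t+1}|+s_t\le(1+d^{1/q}/c)(s_t+s_{t+1}).$$
Hence $\|u\|_T\gtrsim d^{1/2-1/q}\sqrt T$. Let $d\to\infty$.

**Case $q<2$ and $c<2$.** Take $g_t=e_1$ and $T\ge d\ge2$. The last $d-1$ coordinates of $v_t$ have a common magnitude $\ell_t$, with $\ell_1=0$ and $\ell_{t+1}=|\ell_t-s_t|$. Put $c'=c(1-1/d)^{1/q}\in[c/2,c]$. Then
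$$0\le s_t-c'\ell_t\le c\,d^{-1/q}|h_t|,\qquad\text{so}\qquad\ell_{t+1}\le|1-c'|\,\ell_t+c\,d^{-1/q}|h_t|.$$
Here $|1-c'|\le\max(1-c/2,\,c-1)<1$. It follows that $\|\ell\|_T\lesssim d^{-1/q}\|h\|_T$, and then $\|s\|_T\lesssim d^{-1/q}\|h\|_T$.

Choose $t\in[T/2,T]$ with $|h_t|\le\sqrt{2/T}\,\|h\|_T$. Summing the first coordinate of (3) and using $T\ge d$, we get
$$\frac T2\le t\le|h_t|+\sqrt T\,\|s\|_T\lesssim d^{-1/q}\sqrt T\,\|h\|_T.$$
Thus $\|v\|_T\gtrsim d^{1/q}\sqrt T$. Compare with (15) as $d\to\infty$. ∎

## E Proof of Theorem 7

Both constructions use heights $h_1>\dots>h_J\ge8$ with $h_1^2\le d$ and $h_{j+1}\le h_j/8$. Choose disjoint sets of coordinates $G_j$ of size $\lfloor d/h_j^2\rfloor$. Then
$$d/2\le h_j^2|G_j|\le d.$$

**Part 1.** Let $h_j=8^{J+1-j}\sqrt J$, with $J$ as large as possible. Then $J\gtrsim\log d$.

The stream has $J$ phases. Throughout phase $j$, the running sum of the inputs is held at $h_j\mathbf 1_{G_j}$. The phase ends once the scales $s_t=\rho(v_t)$ used in it sum to at least $h_j/2$. The algorithm is deterministic, so this defines a fixed stream. Sending only zeros shows that $\mathrm{OPT}_{\max}(g)\le3\sqrt d$.

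If some $s_t$ exceeds $\sqrt J$, end the stream there. Then $\|\delta_{t-1}\|\ge\|v_t\|-\|g_t\|\ge(\sqrt J-\sqrt2)\sqrt d$, and we are done. So assume that all scales are at most $\sqrt J\le h_J/8$.

Before phase $j$, the coordinates in $G_j$ receive no input. By induction on $t$, their errors stay within $\sqrt J\le h_j/8$ of zero. During phase $j$, these coordinates of $v_t$ are therefore at least $h_j-h_j/8-h_j/2=3h_j/8$. Hence $s_t\ge1/4$, the phase terminates, and all its messages are positive on $G_j$.

At the end of phase $j$, the running sum of the messages is at least $h_j/2-h_j/8=3h_j/8$ on $G_j$. All later scales sum to at most $\sum_{l>j}5h_l/8\le h_j/8$. For $j<J$, the final running sum of the inputs is zero on $G_j$, so the final error there has magnitude at least $h_j/4$. Thus $\|\delta_T\|^2\ge(J-1)d/32$.

**Part 2.** Let $K=8J+4$ and $h_j=K^{J+1-j}$, with $J$ as large as possible. Then $J\gtrsim\log d/\log\log d$.

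Draw independent fair signs $\chi_1,\dots,\chi_J$. Phase $j$ lasts $h_j$ steps. Its last input is $\chi_jh_j\mathbf 1_{G_j}$, and its other inputs are zero.

Throughout phase $j$, a clairvoyant encoder can send $\chi_j$ on $G_j$ and alternate between $+1$ and $-1$ elsewhere. Its error has squared norm at most $2d$, and it vanishes at the end of each phase because $h_j$ is even. So $\mathrm{OPT}_{\max}(g)\le3\sqrt d$.

Now take an online encoder and put $P=\|\delta\|_{\max}/\sqrt d$. Call phase $j$ *missed* if the sum $U$ of all messages before its last step satisfies $\chi_j\langle U,\mathbf 1_{G_j}\rangle\le0$. Since $U$ is independent of $\chi_j$, the number $N$ of missed phases has $\mathbb EN\ge J/2$.

Suppose $P\le J$. By (11), all scales are at most $2J+1=K/4$. From the last step of phase $j$ onward there are $1+K+\dots+K^{J-j}\le2h_j/K$ steps, so their scales sum to at most $h_j/2$. If phase $j$ is missed, the average of $\chi_j\delta_T$ over $G_j$ is therefore at least $h_j/2$. The set $G_j$ then contributes at least $d/8$ to $\|\delta_T\|^2$.

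Hence $P\ge\sqrt{N/8}$, and this also holds trivially when $P>J$. Since $N\le J$,
$$\mathbb EP\ge\frac{\mathbb EN}{\sqrt{8J}}\ge\sqrt{J/32}.$$
Some fixed choice of the signs attains this bound. ∎

## F Proof of Theorem 8

Let $\ell=\lfloor\sqrt d\rfloor$, and consider a block $I=\{t_0,\dots,t_0+2\ell-1\}$. Put $k_t=1-|t-t_0-\ell|/\ell$. Then $k_{t_0}=k_{t_0+2\ell}=0$ and $\sum_{t\in I}k_t^2\ge2\ell/3$. Summation by parts in the first coordinate gives
$$\sum_{t\in I}k_tg_{t,1}=\sum_{t\in I}k_tu_{t,1}+\sum_{t\in I}(k_t-k_{t+1})\delta_{t,1}.$$
The left side has second moment at least $2\ell\sigma^2/3$. Since $u_t\in\mathcal M$, we have $u_{t,1}^2=\|u_t\|^2/d\le\|u_t\|^2/\ell^2$. By Cauchy–Schwarz, the square of the right side is at most
$$4\ell\sum_{t\in I}u_{t,1}^2+\frac4\ell\sum_{t\in I}\delta_{t,1}^2\le\frac4\ell\sum_{t\in I}\big(\|u_t\|^2+\|\delta_t\|^2\big).$$
There are at least $T/(4\ell)$ disjoint blocks, so
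$$\mathbb E\big(\|u\|_T^2+\|\delta\|_T^2\big)\ge\frac{\ell\sigma^2T}{24}.$$
By (11), $\|u\|_T^2\le2\sigma^2T+8\|\delta\|_T^2$. Therefore $9\,\mathbb E\|\delta\|_T^2\ge(\ell/24-2)\sigma^2T$, which proves the claim once $\ell\ge96$. ∎
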